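\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mle}{p^{\mathrm{MLE}}_{m_0}}
\newcommand{\TF}{\mathrm{TF}}

\title{\bf A Short Proof that Transformers Simulate MLE\\ in Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers can estimate a distribution from the samples in their context and then generate from it. Cao et al.\ (2025) stated a precise form of this ability: for every Bayesian network, a single two-layer transformer with small spectral norms approximates the maximum likelihood estimate (MLE) of each conditional distribution. In this paper, we give a short, self-contained proof of their theorem, with the same architecture and constants. The original argument reaches only a relaxed version, in which the readout changes with the variable being generated and one norm grows with the out-degree. We prove that version in one paragraph. We then obtain the full statement with two elementary tools, Hadamard matrices and a random choice of signs.
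\end{abstract}

\section{Introduction}

Transformers \citep{vaswani} generate a sequence one variable at a time, and adapt their predictions to examples supplied in the context. When the examples come from a discrete Bayesian network, the natural prediction is the MLE: keep the examples that agree with the current sequence on the parents of the next variable, and count the values which that variable takes among them.

\citet{cao} stated that two single-head layers can perform this count, with weights that are shared by all variables and whose norms are controlled by the in-degree and a logarithm. Their argument is the only earlier one we know of. As Section~\ref{sec:main} explains, it delivers neither the shared weights nor the stated norms. Our contributions are as follows.
\begin{itemize}
\item We give a one-paragraph proof of the relaxed version that the original argument reaches (Proposition~\ref{prop:relaxed}). Attention compares the raw examples with the values the parents must \emph{avoid}. This removes the masking of the examples, the separate penalty on self-attention and the cancellation through the skip connection. One entrywise lower bound replaces the error analysis.
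\item We prove the theorem as stated (Theorem~\ref{thm:main}), without relying on any cited result. This proof does use two tools that the original does not, Hadamard matrices and random signs. They are there to meet the two requirements that the original misses.
\end{itemize}

\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $e_j$ for a standard basis vector, $\one$ for the all-ones vector in $\RR^d$, and $\|\cdot\|_2$ for the Euclidean or spectral norm. Inequalities between vectors are entrywise, and $\log$ is the natural logarithm. On $\RR^d$, let $C=I-\one\one^\top/d$ be the centering projection and $R$ the cyclic shift of coordinates. A vector $x\in\RR^{nd}$ is a list of blocks $x_1,\dots,x_n\in\RR^d$. Matrices such as $C$ and $R$ act within each block, and a matrix $B$ whose columns are indexed by blocks acts as $B\otimes I_d$. Neither convention changes spectral norms.

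\section{Related Work}

\noindent\textbf{In-Context Counting.}
Attending to matching tokens and averaging over them is the induction-head mechanism \citep{olsson}. \citet{edelman} and \citet{nichani} used it to estimate transition probabilities. For Markov chains of any order, \citet{rajaraman} gave a single-head construction with three layers, and \citet{ekbote} gave one with two. These works use other input encodings and architectures. The closest work is \citet{cao}, from which we take the plan of selecting the parents in the first layer and matching them in the second. Our proof of the full theorem also uses their penalty on self-attention and their cancellation through the skip connection.

\medskip
\noindent\textbf{Spectral Norm Control.}
\citet{vardi} exploited the fact that a matrix with entries $\pm n^{-1/2}$ can have bounded norm although its entrywise absolute value has norm $\sqrt n$. Our use of Hadamard matrices is a deterministic form of this idea. Reducing the norm of an adjacency matrix by signing its edges was studied by \citet{bilu}. The signing estimate we need is a standard application of the trace method \citep{furedi} and, up to a constant, a case of the matrix Khintchine inequality \citep[see][]{tropp}. We include its short proof.

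\section{Problem Setup}

We use the setting of \citet{cao} throughout.

\subsection{Sequence Generation and Bayesian Networks}

Let $\cB$ be a Bayesian network on variables $X_1,\dots,X_M$ with values in $[d]$. Variable $m$ has parent set $\cP(m)\subseteq[m-1]$, and $D=\max_m|\cP(m)|$ is the maximum in-degree. The context consists of $N$ examples, and $x_{ki}\in\RR^d$ is the one-hot encoding of variable $k$ in example $i$. A further sequence, the query, is generated in order. When variable $m_0$ is next, its encoding $x_{kq}$ is one-hot for $k<m_0$ and zero for $k\ge m_0$.

\subsection{MLE and Autoregressive Generation by Transformers}

Let $p=e_{m_0}\otimes\one\in\RR^{Md}$, and let $x_i=(x_{1i},\dots,x_{Mi})$ for $i\in[N]\cup\{q\}$. The input $X\in\RR^{(2M+1)d\times(N+1)}$ has columns
\[
(x_1,p,0),\quad\dots,\quad(x_N,p,0),\quad(x_q,p,\one).
\]
Accordingly, we split every column into three parts, $z=(x,y,v)\in\RR^{Md}\times\RR^{Md}\times\RR^d$.

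Let $s_i=|\{k\in\cP(m_0):x_{ki}\ne x_{kq}\}|$, and let $\mathcal I=\{i\in[N]:s_i=0\}$ be the set of \emph{matching} examples. The MLE is
\[
\mle=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}x_{m_0i}.
\]
As in \citet{cao}, we assume $\mathcal I\neq\emptyset$, so that it is defined. The error of a probability vector $f$ is measured by $\mathrm{TV}(f,\mle)=\frac12\|f-\mle\|_1$.

\section{Main theory}\label{sec:main}

A layer with parameters $\theta=(V,K,Q,W_1,W_2)$ is the map $\TF_\theta=\mathrm{FF}\circ\mathrm{Attn}$, where
\[
\mathrm{Attn}(X)=X+VX\,\mathrm{softmax}\big[(KX)^\top(QX)\big],\qquad
\mathrm{FF}(X)=X+W_2\,\sigma(W_1X).
\]
The softmax acts on columns and $\sigma$ is the ReLU. The matrices $V,W_1,W_2$ are square of size $(2M+1)d$, while $K$ and $Q$ have $Md$ rows. The map $\mathrm{Read}$ returns the last column, and the readout $A$ is a $d\times(2M+1)d$ matrix. Put $\Lambda=\log(MdN/\epsilon)$.

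\begin{theorem}[stated by \citealp{cao}]\label{thm:main}
Let $0<\epsilon\le MdN$, and let $\cB$ have maximum in-degree $D$. There is a model
$f(X)=A\,\mathrm{Read}\big(\TF_{\theta^{(2)}}(\TF_{\theta^{(1)}}(X))\big)$ with
\begin{gather*}
\|V^{(1)}\|_2,\ \|K^{(1)}\|_2,\ \|Q^{(1)}\|_2,\ \|W_2^{(1)}\|_2,\ \|V^{(2)}\|_2,\ \|W_1^{(2)}\|_2,\ \|W_2^{(2)}\|_2,\ \|A\|_2\le1,\\
\|W_1^{(1)}\|_2\le2\sqrt{D+1},\qquad \|K^{(2)}\|_2,\ \|Q^{(2)}\|_2\le3\Lambda,
\end{gather*}
such that, for every $m_0\in[M]$ and every input $X$ as above, $f(X)$ is a probability vector and $\mathrm{TV}(f(X),\mle)\le\epsilon$.
\end{theorem}

The condition $\epsilon\le MdN$ is implicit in the original statement, since otherwise the bound $3\Lambda$ is negative.

The construction of \citet{cao} misses Theorem~\ref{thm:main} in two substantial ways. First, its readout extracts block $m_0$, and so depends on $m_0$. The obvious repair, summing the $M$ blocks, has norm $\sqrt M$. Second, its matrix $W_1^{(1)}$ contains $-2(I+G)$, where $G_{km}=1$ if $k\in\cP(m)$ and $G_{km}=0$ otherwise. If $X_1$ is the sole parent of every other variable, then $D=1$ but this norm is at least $2\sqrt M$. There are also two minor discrepancies: its $K^{(2)}$ and $Q^{(2)}$ have $(M+1)d$ rows, and its output sums to slightly less than one. With the minor points corrected, that argument gives at most the following.

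\begin{proposition}\label{prop:relaxed}
Theorem~\ref{thm:main} holds if $A$ may depend on $m_0$ and the bound on $\|W_1^{(1)}\|_2$ is replaced by $(1+\|G\|_2^2)^{1/2}$.
\end{proposition}

\section{Proof sketch}

This section proves Proposition~\ref{prop:relaxed} and deduces Theorem~\ref{thm:main} from two lemmas, one for each layer. The lemmas are proved in full in Appendix~\ref{app:proofs}, independently of the proposition. All weights that we do not specify are zero.

If $d=1$ or $\epsilon\ge1$, the readout $Az=v/d$ alone gives the uniform distribution, and both results hold. From now on, $d\ge2$ and $\epsilon<1$, so $\Lambda\ge\log2$. It is enough to produce a vector $o\in\RR^d$ with
\begin{equation}\label{eq:goal}
o\ge(1-\epsilon)\,\mle\qquad\text{and}\qquad\one^\top o\le1,
\end{equation}
and to output $f=Co+\one/d$. Indeed, $f=o+(1-\one^\top o)\one/d$ is then a probability vector with $f\ge o$, so $\mathrm{TV}(f,\mle)=\one^\top\sigma(\mle-f)\le\epsilon$.

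\begin{proof}[Proof of Proposition~\ref{prop:relaxed}]
Let the first feed-forward map replace $y$ by $y-\sigma(Gy-x)$. In the query column, the new $y$ is $\one$ in block $m_0$, is $x_{kq}-\one$ in each parent block $k$, and is zero elsewhere. With $c=\log(N/\epsilon)\le9\Lambda^2$, set $K^{(2)}z=\sqrt c\,x$, $Q^{(2)}z=\sqrt c\,y$ and $V^{(2)}z=(x,0,0)$. The query gives score $c(1-s_i)$ to example $i$ and score $0$ to itself. Each of the at most $N$ columns outside $\mathcal I$ therefore gets at most $\epsilon/N$ times the weight of a matching example. Since $x_{m_0q}=0$, block $m_0$ of the first part of the last output column is a vector $o$ satisfying \eqref{eq:goal}. Take $Az=Cx_{m_0}+\one\one^\top v/d^2$, which has norm one because its two terms have orthogonal ranges.
\end{proof}

For the full theorem, we cannot afford to multiply by $G$. The first lemma provides a substitute.

\begin{lemma}\label{lem:first}
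Let $\beta=(1+22\log_2M)^{-1/2}$. There are a layer $\TF_{\theta^{(1)}}$ obeying the bounds of Theorem~\ref{thm:main} and a linear map $\Pi:\RR^{(2M+1)d}\to\RR^{Md}$ of norm one with the following properties. The layer preserves the third part of each column, and $\Pi$ ignores it. For every $m_0$, the output columns $\tilde z_i$, $i\in[N]\cup\{q\}$, satisfy
\[
(\Pi\tilde z_i)_k=c_k\one-T_kx_{ki},\qquad
T_k=\begin{cases}
2I,&k=m_0,\\
\beta\,\big(3\tau_kI+(1-\tau_k)R\big),&k\in\cP(m_0),\\
0,&\text{otherwise},
\end{cases}
\]
where $c_k\in\RR$ and $\tau_k\in\{0,\frac12,1\}$ do not depend on $i$.
\end{lemma}

Lemma~\ref{lem:first} keeps a doubled copy of the target variable and a faint, invertibly scrambled copy of each parent. Faint copies suffice because the second layer may scale its scores by $9\Lambda^2$, while matching needs a gap of only $\log(2N/\epsilon)$. The doubling pays for a factor $\frac12$ that is lost in moving the estimate to a fixed location.

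\begin{lemma}\label{lem:second}
There is a layer $\TF_{\theta^{(2)}}$ obeying the bounds of Theorem~\ref{thm:main} such that, for every $m_0$, the third part of $\mathrm{Read}\big(\TF_{\theta^{(2)}}(\TF_{\theta^{(1)}}(X))\big)$ equals $\one+Co$ for a vector $o$ satisfying \eqref{eq:goal}.
\end{lemma}

Lemma~\ref{lem:second} leaves the estimate in the same $d$ coordinates for all $m_0$, so one readout serves every step of the generation.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the layers of Lemmas~\ref{lem:first} and~\ref{lem:second}, and set $Az=(C+\one\one^\top/d^2)v$. The singular values of $A$ are $1$ and $1/d$, and $f(X)=Co+\one/d$ with $o$ as in \eqref{eq:goal}.
\end{proof}

\section{Conclusion}

We have shown that a single two-layer transformer approximates all the conditional MLEs of a Bayesian network, within the dimensions and norm bounds stated by \citet{cao}. The counting mechanism takes one paragraph. The remaining work makes the readout independent of the target and the norms independent of the out-degree.

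The result concerns representation only, and the weights depend on the graph. Whether training finds weights with similarly small norms on graphs of large out-degree is a question for future work.

\newpage
\appendix
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Proofs}\label{app:proofs}

For $n=2^r$, let $H_n=n^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)^{\otimes r}$ be Sylvester's Hadamard matrix. It is orthogonal, its entries are $\pm n^{-1/2}$, and its first column $h_n$ is positive. Hence exactly half the entries of every other column are positive. We also use the following standard estimate.

\begin{lemma}\label{lem:signs}
Suppose that a $0/1$ matrix has $M\ge2$ columns and at most $\Delta$ ones in each row and column. Its ones can be given signs so that the resulting matrix $S$ satisfies $\|S\|_2^2\le2\Delta\log_2M$.
\end{lemma}

\begin{proof}
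Choose independent uniform signs and put $\ell=\lfloor\log_2M\rfloor$. In the bipartite graph of the matrix, $\mathbb E\operatorname{tr}[(S^\top S)^\ell]$ counts the closed walks of length $2\ell$ that start at a column and use each edge an even number of times. The steps of such a walk can be paired so that paired steps use the same edge. The walk is determined by its start, the pairing, and the edge taken at the earlier step of each pair. By the AM--GM inequality, the count is thus at most $M\cdot1\cdot3\cdots(2\ell-1)\,\Delta^\ell\le M(\ell\Delta)^\ell$. Some signing therefore has $\|S\|_2^2\le\ell\Delta\,2^t$, where $t=(\log_2M)/\ell\in[1,2]$. Finally, $2^t\le2t$ on this interval.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:first}}

\begin{proof}
\emph{Splitting the children.} Suppose first that $D\ge1$. If variable $k$ has $g_k$ children, let $n_k$ be the largest power of two not exceeding $1+g_k/D$. Then $g_k\le2Dn_k$, and $\sum_kn_k\le2M$ because $\sum_kg_k\le DM$. Divide the children of $k$ into $n_k$ possibly empty groups of size at most $2D$. The indicator vectors in $\RR^M$ of all these groups form the rows of a matrix with at most $2D$ ones in each row and column. Sign it by Lemma~\ref{lem:signs} to get $S$ with $\|S\|_2^2\le4D\log_2M$, and put $\alpha=(22\log_2M)^{-1/2}$. If $D=0$, take $n_k=1$, $S=0$ and $\alpha=0$. In both cases, let $S_k$ consist of the $n_k$ rows belonging to $k$, and define
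\[
\rho=\sqrt{1+\alpha^2},\qquad L=\alpha R-(2\rho+\alpha)I,\qquad \Pi z=(y-\alpha Rx)/\rho .
\]
Then $\|\Pi\|_2=1$, and $\alpha/\rho=\beta$ when $D\ge1$.

\smallskip
\emph{The weights.} Set $K^{(1)}=Q^{(1)}=0$ and $V^{(1)}z=(-y,0,0)$. Every input column has $y=p$, so attention replaces $x_i$ by $x_i-p$. In the feed-forward map, variable $k$ gets $n_k$ blocks of $d$ hidden units, with pre-activations
\[
H_{n_k}\big(e_1\otimes Lx_k+3\alpha S_ky\big)
\]
on a column $(x,y,v)$. This uses at most $2Md$ units. The matrix $W_2^{(1)}$ applies $h_{n_k}^\top$ to these blocks and adds the result to $y_k$, so it has norm one. Since each $H_{n_k}$ is orthogonal,
\[
\|W_1^{(1)}\|_2^2\le\|L\|_2^2+9\alpha^2\|S\|_2^2\le4(\rho+\alpha)^2+\tfrac{18}{11}D\le4(D+1).
\]
The last step is an equality if $D=0$, and follows from $\rho+\alpha\le(\sqrt{23}+1)/\sqrt{22}<\frac54$ if $D\ge1$.

\smallskip
\emph{The output.} As $L\one=-2\rho\one$, the vector added to $y_k$ in column $i$ is the average of $n_k$ vectors of the form $\sigma(Lx_{ki}+b\one)$. If $k=m_0$, every $b$ equals $2\rho$. If $k\in\cP(m_0)$, then $S_kp=\pm e_r\otimes\one$ for some $r$. Every $b$ is then $\pm3\alpha$, and the fraction $\tau_k$ of positive signs is $0$, $\frac12$ or $1$. For all other $k$, every $b$ is zero.

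For a vector $\xi\in\RR^d$ that is one-hot or zero, $\xi$ and $R\xi$ have disjoint supports, so
\[
\sigma(L\xi+b\one)=\begin{cases}
\alpha R\xi+b(\one-\xi),&0\le b\le2\rho,\\
0,&b=-3\alpha .
\end{cases}
\]
This covers all our values of $b$, since $3\alpha\le2\rho$. Up to multiples of $\one$ that do not depend on $i$, applying $\Pi$ subtracts $\alpha Rx_{ki}$ from the average and divides by $\rho$. This leaves $-2x_{ki}$ if $k=m_0$, leaves $-\beta\big(3\tau_kI+(1-\tau_k)R\big)x_{ki}$ if $k\in\cP(m_0)$, and leaves zero otherwise.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:second}}

\begin{proof}
\emph{Matching.} Let $Bz$ consist of the first $M-1$ blocks of $3\Lambda\,C\Pi z$. No parent is lost, since variable $M$ has no children. Set
\[
K^{(2)}z=(Bz,\ v),\qquad Q^{(2)}z=\Big(Bz,\ -\frac{\log(2/\epsilon)}d\,v\Big),\qquad V^{(2)}z=(-x,-y,0).
\]
The first two matrices have $Md$ rows. They have norm at most $3\Lambda$, because $B$ ignores $v$ and $3\Lambda\ge\max\{1,\log(2/\epsilon)\}$.

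Block $k$ of $B\tilde z_i$ is $-3\Lambda CT_kx_{ki}$, and for $i=q$ it vanishes unless $k\in\cP(m_0)$. Fix such a parent $k$, so that $M\ge2$ and $\beta<\frac13$. If $x_{ki}\ne x_{kq}$, the triangle inequality gives
\begin{equation}\label{eq:dist}
\|T_k(x_{ki}-x_{kq})\|_2\ge\sqrt2\,\beta\,|4\tau_k-1|\ge\sqrt2\,\beta,
\qquad
\|T_k(x_{ki}-x_{kq})\|_1\le6\beta\le2 .
\end{equation}
Since $C$, $T_k$ and $R$ commute, the vectors $CT_ke_j$ all have the same length. Also, $C$ fixes $x_{ki}-x_{kq}$. Hence
\[
\|CT_kx_{kq}\|_2^2-\langle CT_kx_{ki},CT_kx_{kq}\rangle=\tfrac12\|T_k(x_{ki}-x_{kq})\|_2^2 .
\]
So the query gives score $\|B\tilde z_q\|_2^2$ to every matching example, and each mismatched parent lowers the score by at least
\[
9\Lambda^2\beta^2\ \ge\ 36\beta^2\log M\cdot\log(2N/\epsilon)\ \ge\ \log(2N/\epsilon).
\]
Here we used $\Lambda\ge\log M+\log(2N/\epsilon)$ and $36\log M\ge23\log_2M\ge\beta^{-2}$. The query gives itself the score $\|B\tilde z_q\|_2^2-\log(2/\epsilon)$.

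Write the attention weights of the query as $\omega_i/Z$, scaled so that $\omega_i=1$ for $i\in\mathcal I$. We have shown that $\omega_i\le(\epsilon/(2N))^{s_i}$ for $i\in[N]$. Since $s\eta^s\le\eta$ for integers $s\ge0$ and $0<\eta\le\frac12$, we obtain
\begin{equation}\label{eq:weights}
\sum_{i=1}^Ns_i\omega_i\le\frac\epsilon2=\omega_q,
\qquad
Z=\omega_q+\sum_{i=1}^N\omega_i\le|\mathcal I|+\epsilon .
\end{equation}

\smallskip
\emph{Averaging.} Let $\hat z$ be the query column after attention. Its third part is still $\one$. Put $w=\frac12\Pi\hat z=\frac1{2Z}\sum_{i=1}^N\omega_i\,\Pi(\tilde z_q-\tilde z_i)$. By Lemma~\ref{lem:first},
\[
w_k=\frac1{2Z}\sum_{i=1}^N\omega_i\,T_k(x_{ki}-x_{kq}).
\]
Since $T_{m_0}=2I$ and $x_{m_0q}=0$, inequalities \eqref{eq:dist} and \eqref{eq:weights} give
\begin{equation}\label{eq:w}
w_{m_0}\ge\frac{|\mathcal I|}Z\,\mle\ge(1-\epsilon)\,\mle,
\qquad
\|w\|_1\le\frac1Z\sum_{i=1}^N\omega_i(1+s_i)\le1 .
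\end{equation}

\smallskip
\emph{Moving the estimate.} Choose a power of two $n$ with $M<n\le2M$, and let $H$ consist of columns $2,\dots,M+1$ of $H_n$. Let $W_1^{(2)}$ be $H\Pi$, padded with zero rows. Let $W_2^{(2)}$ apply $h_n^\top$ to these $n$ blocks, then apply $C$, and add the result to the third part. Both matrices have norm at most one. As $\sigma(2t)=t+|t|$ and $h_n^\top H=0$, the third part of the query column becomes $\one+Co$, where
\[
o=h_n^\top\sigma(2Hw)=h_n^\top|Hw|
\]
and absolute values are taken entrywise. Every entry of $H$ is $\pm n^{-1/2}$ and $H^\top H=I$, so
\[
w_{m_0}=(H^\top Hw)_{m_0}\ \le\ o\ \le\ \sum_{k=1}^M|w_k| .
\]
Together with \eqref{eq:w}, this proves \eqref{eq:goal}. None of the weights in either layer depends on $m_0$.
\end{proof}

\end{document}
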